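# Optimal Aggregation for Distributed Deep Learning: The Bit Complexity of All-Reduce on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-parallel training repeats one communication step, all-reduce: $n$ workers hold vectors in $\mathbb R^d$, and each needs their sum. We determine its cost on every undirected network, against protocols that may interact, code across coordinates and compute inside the network. To obtain an unbiased estimate with variance $\omega$ relative to the sum, the workers need on average
$$\log_2\frac1\omega+\frac{\log_2 n}{2(1+\omega)}\pm O(1+\log\log n)$$
bits per coordinate each. With arbitrary link capacities, the optimal time is given to the same precision by a maximum over partitions of the network, within a further factor of two if there are switches. If the variance may also scale with the norms of the summands, as it does for natural compression, the cost becomes $\Theta(\log\frac1\omega+\Gamma)$, where $\Gamma$ is the normalized sum of the packing numbers of the graph. This characterizes the networks on which a constant number of bits per coordinate is enough. Stars and square tori are among them, and rings are not.

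## 1 Introduction

In data-parallel training, $n$ workers solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is the loss on the data of worker $i$ and $d$ is very large.

**Distributed Learning.** In each step of distributed SGD, worker $i$ computes a stochastic gradient $x_i$, after which every worker needs $S=\sum_i x_i$. Systems perform this *all-reduce* through a server, around a ring (Patarasuk and Yuan, 2009), along packed spanning trees (Wang et al., 2020), or inside switches (Sapio et al., 2021).

**Communication Reduction.** Unbiased compressors such as QSGD (Alistarh et al., 2017) and natural compression (Horváth et al., 2022) send a constant number of bits per coordinate at constant variance. For one vector on one link, the trade-off between bits and variance is understood (Safaryan et al., 2022).

A sum, however, is compressed repeatedly as it is formed. Horváth et al. treat two stages, at the workers and at the master. Their second moments multiply, and their variance depends on $\sum_i\|x_i\|^2$, which brings data heterogeneity into the convergence rate. We ask which of these costs can be avoided by better protocols, and on which networks.

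**Known Bounds.** For exact sums, the optimality proof of Patarasuk and Yuan (2009) assumes that coordinates are reduced separately. When coding is allowed, cut-set bounds leave a gap of up to a factor of two on complete graphs and hypercubes (Zhou and Sun, 2026). Su and El Gamal (2010) posed the lossy averaging problem on general graphs and met the same factor. Tyurin (2026) treats every topology up to constants, but counts coordinates rather than bits.

Extra costs of lossy sums are known in special cases. Yang et al. (2017) prove that distortion accumulates along trees. The streaming bounds of Braverman et al. (2020, 2024) give $\Omega(\log n)$ bits per coordinate, with an unspecified constant, when the inputs are visited in passes in a fixed order. For two encoders and one decoder, the lattice scheme of Krithivasan and Pradhan (2009) is nearly optimal (Wagner, 2011). Davies et al. (2021) bound the bits per machine when the inputs are close to one another. We know of no earlier lossy characterization that covers all networks and all interactive protocols.

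**Summary of Contributions.**

- **Exact aggregation.** On every network without switches, reducing and broadcasting along packed spanning trees is optimal among all codes, including the constant (Theorem 1).
- **Compressing the sum.** We determine the time needed to apply an unbiased compressor to the sum, with sharp coefficients for both $\log(1/\omega)$ and $\log n$ (Theorem 2). This is our main result.
- **Compressing the summands.** For the weaker guarantee of Horváth et al., we determine the optimal traffic on every graph up to a constant factor (Theorem 3).
- **Two information inequalities.** Lemma 4 shows that the costs of collecting and distributing a sum add up, however the two tasks are interleaved. Lemma 8 adds up costs across distance scales.

## 2 Exact Aggregation

A *network* is a connected undirected graph $G=(V,E)$. Link $e$ carries $c_e>0$ bits per second, counting both directions together. Some $n\ge2$ nodes are *workers*. The others are *switches*, which have no input or output but may compute anything. Logarithms are binary, and $c,C>0$ denote absolute constants.

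**Definition 1 (Protocol).** A protocol is a finite sequence of one-bit transmissions over links, with the senders and receivers fixed in advance. Each bit, and each output, is an arbitrary measurable function of the node's input, the bits it has received and a shared random seed. If link $e$ carries $b_e$ bits, the *time* is $\max_e b_e/c_e$ and the *traffic* is $\sum_e b_e$.

For a partition $\mathcal P$ of $V$, let $c(\mathcal P)$ be the total capacity of the links between different parts. For a function $\varphi$ on the positive integers, put
$$\mathcal T[\varphi]:=\max_{\mathcal P}\frac{(|\mathcal P|-1)\,\varphi(|\mathcal P|)}{c(\mathcal P)}.$$
The maximum is over partitions into at least two parts, each containing a worker. Let $\kappa=1$ if there are no switches, and $\kappa=2$ otherwise. All $o(\cdot)$ terms refer to $d\to\infty$ with everything else fixed.

**Theorem 1.** *Let the inputs lie in $\mathbb A^d$ for a nontrivial finite abelian group $\mathbb A$. A protocol in which every worker outputs $S$ with error probability $o(1)$ takes time at least $(2-o(1))\,d\log|\mathbb A|\cdot\mathcal T[1]$. A zero-error protocol takes at most $\kappa+o(1)$ times as long.*

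The proof also shows that the traffic is at least $(2-o(1))(n-1)d$ symbols. Ring all-reduce therefore has optimal traffic among all codes, even if every pair of workers is linked.

## 3 Compressing the Sum

Now let $x_i\in\mathbb R^d$. Finitely many bits cannot cover all scales, so we fix an arbitrary range parameter $R\ge4$. None of our bounds depends on it.

**Definition 2 (Relative variance).** A protocol has *relative variance* $\omega$ if the output $\hat S_v$ of every worker $v$ satisfies
$$\mathrm E\hat S_v=S,\qquad \mathrm E\|\hat S_v-S\|^2\le\omega\|S\|^2\tag{2}$$
whenever $\|S\|^2\in[1/R,R]$. Let $T(G,\omega)$ be the limit superior, as $d\to\infty$, of the least time of such a protocol divided by $d$.

Thus the network as a whole acts on the sum like a compressor from the class $\mathbb B(\omega)$ of Horváth et al. Define
$$\psi(k):=\log\frac1\omega+\frac{\log k}{2(1+\omega)}.$$

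**Theorem 2.** *For every network and all $\omega,\delta\in(0,1]$,*
$$\mathcal T[\psi(k)-C]\ \le\ T(G,\omega)\ \le\ \kappa\,\mathcal T\Big[\psi(k)+2\delta\log k+2\log\tfrac1\delta+C\Big].$$
*In the protocol attaining the upper bound, all workers output the same vector.*

With $\delta=1/\log n$, the two brackets differ by $O(1+\log\log n)$. Table 1 evaluates the formula on common networks.

| Network with unit links | $\mathcal T[\psi]$ (Theorem 2) | $\Gamma(G)$ (Theorem 3) |
|---|---|---|
| Star | $\psi(n)$ | $\Theta(1)$ |
| Ring | $(1-\frac1n)\psi(n)$ | $\Theta(\log n)$ |
| Square torus | $\frac12(1-\frac1n)\psi(n)$ | $\Theta(1)$ |
| Complete graph | $\frac2n\psi(n)$ | $1$ |

*Table 1: The two characterizations on common topologies.*

**The protocol.** Nodes add their inputs modulo a lattice and randomly round away low-order bits. Modular arithmetic lets large summands cancel without ever being transmitted. This idea comes from Körner and Marton (1979) and Krithivasan and Pradhan (2009). We combine it with a choice of trees and precisions adapted to the capacities.

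**Why $\log n$ appears.** Any one worker might be responsible for the whole sum, or all workers might contribute equally, or anything in between. A worker cannot tell these cases apart. Its messages must therefore describe its input at every scale from $\|S\|/\sqrt n$ to $\|S\|$.

**In-network aggregation.** For a star centred at a switch, the factor $\kappa$ disappears if we treat the switch as a worker with input zero. Each link then needs $\psi(n)\pm O(1+\log\log n)$ bits per coordinate, however powerful the switch is.

## 4 Compressing the Summands

Compression at the workers and at the master, with variances $\omega_W$ and $\omega_M$, has error at most $\omega_M\|S\|^2+(1+\omega_M)\omega_W\sum_i\|x_i\|^2$. This suggests a weaker requirement. In this section every node is a worker.

**Definition 3 (Mixed variance).** A protocol has *mixed variance* $\omega$ if it satisfies Definition 2 with $\|S\|^2$ replaced throughout by $\|S\|^2+\sum_i\|x_i\|^2$. Let $B(G,\omega)$ be the limit superior of the least traffic of such a protocol divided by $(n-1)d$.

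Let $P(r)$ be the largest number of nodes with pairwise graph distances at least $r$, and put
$$\Gamma(G):=\frac1n\sum_{r=1}^{\operatorname{diam}G}P(r)\ \ge\ 1.$$

**Theorem 3.** *For every connected graph and every $\omega\in(0,1]$,*
$$\max\Big\{\log\tfrac1\omega-C,\ c\,\Gamma(G)\Big\}\ \le\ B(G,\omega)\ \le\ \log\tfrac1\omega+C\,\Gamma(G).$$
*In particular, $B(G,\omega)=\Theta(\log\frac1\omega+\Gamma(G))$.*

So a family of graphs supports constant variance with a constant number of bits per worker and coordinate exactly when $\Gamma$ is bounded on it. For a $w\times(n/w)$ torus with $w\le\sqrt n$, we have $\Gamma=\Theta(1+\frac1w\log\frac n{w^2})$. The penalty of a ring therefore vanishes once its width reaches order $\log n$.

The first lower bound uses i.i.d. Gaussian inputs. It closes, at high resolution and on every graph, the factor of two in the setting of Su and El Gamal.

## 5 Distributed SGD

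Suppose that $f$ is $L$-smooth, and that the workers' stochastic gradients are independent and unbiased with variance at most $\sigma^2$. Assume their sum stays in the range of Definition 2. The protocol of Theorem 2 gives all workers a common unbiased estimate $g$ of $\nabla f(x)$ with
$$\mathrm E\|g\|^2\le(1+\omega)\big(\|\nabla f(x)\|^2+\sigma^2/n\big).$$
The convergence proof of Horváth et al. uses only these two moments. It yields $\mathrm E\|\nabla f\|^2\le\varepsilon$ at a random iterate after $2L(f(x^0)-f^\star)(1+\omega)(\sigma^2/n+\varepsilon)/\varepsilon^2$ steps. No similarity assumption and no compressor state are needed.

The lower bound also applies to optimizers that never form an unbiased sum. Take $f_i(x)=\frac12\|x-nx_i\|^2$, so that $f(x)-f^\star=\frac12\|x-S\|^2$. Suppose a method reduces the expected gap at every worker to a fraction $D<1$ of the gap at $0$, whenever $\|S\|^2\in[1/R,R]$. By Proposition 6 and the projection argument of Appendix B.2, its traffic for large $d$ is at least
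$$(n-1)\,d\,\Big(\log\tfrac1D+\tfrac{1-D}2\log n-C\Big).$$
Thus even perfectly conditioned quadratics need $\Omega(nd\log n)$ bits to halve the gap.

## 6 Conclusions and Future Work

We have characterized the cost of all-reduce under three guarantees. Exact sums gain nothing from coding on networks without switches. Variance relative to the sum costs about $\frac{\log n}{2(1+\omega)}$ extra bits per worker and coordinate. Under mixed variance, the extra cost is governed by the packing numbers of the graph. It remains open to remove the factor $\kappa$ for general networks with switches, and to extend Theorem 3 from traffic to time with arbitrary capacities.

# Appendix

## A Details and Proofs for Section 2

### A.1 Conventions

Write $\Pi$ for the whole transcript and $\Pi_v$ for the bits sent or received by $v$. In lower bounds, every entropy, mutual information and conditional expectation is also conditioned on the seed. Let $\mathcal N(a)$ denote $N(0,\frac ad I_d)$, and let $\operatorname{mmse}(U|W)=\mathrm E\|U-\mathrm E[U|W]\|^2$. We use three standard facts.

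- **(F1)** The inputs producing a transcript $\pi$ form a product set $\prod_vA_v(\pi)$, where $A_v(\pi)$ depends only on $\pi_v$. Hence inputs that are independent, possibly given side information, remain so given $\Pi$. Each law is simply restricted to $A_v(\Pi)$.
- **(F2)** If $U_1,\dots,U_m$ are independent, then $\sum_jI(U_j;W)\le I(U_1,\dots,U_m;W)$.
- **(F3)** If $U\sim\mathcal N(a)$, then $I(U;W)\ge\frac d2\log\big(a/\operatorname{mmse}(U|W)\big)$.

We may merge a group of nodes into one node and discard its internal messages. The result is again a protocol, so (F1) applies to it.

Given a partition $\mathcal P$ with $k$ parts, we give an input to one worker in each part, give zero to the others, and merge each part. A protocol of time $\tau$ then becomes a $k$-node protocol with traffic at most $\tau c(\mathcal P)$.

### A.2 Two Lemmas Needed for Theorems 1–3

**Lemma 4 (Collecting and distributing).** *Consider a $k$-node protocol with inputs $X_1,\dots,X_k$, the first $k-1$ of which are independent. With $S=\sum_vX_v$, its traffic is at least*
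$$\sum_{v\le k}I(S;\Pi_v|X_v)+\sum_{v\le k-2}I(X_v;\Pi)-I(X_{\le k-1};S)-I(X_{\le k-2};S,X_k).$$

*Proof.* The input of $v$ and the bits it receives determine $\Pi_v$. So the traffic is at least $\sum_vH(\Pi_v|X_v)$, and
$$H(\Pi_v|X_v)\ge I(S;\Pi_v|X_v)+H(\Pi_v|S)-I(X_v;\Pi|S).$$
Each bit belongs to exactly two of the $\Pi_v$. Shearer's inequality (Chung et al., 1986) therefore gives $\sum_vH(\Pi_v|S)\ge2H(\Pi|S)$.

We use the two copies of $H(\Pi|S)$ separately. By (F2),
$$\sum_{v<k}I(X_v;\Pi|S)\le I(X_{\le k-1};\Pi,S)\le H(\Pi|S)+I(X_{\le k-1};S).$$
For the second copy,
$$H(\Pi|S)-I(X_k;\Pi|S)=H(\Pi|S,X_k)\ge I(X_{\le k-2};\Pi)-I(X_{\le k-2};S,X_k).$$
One more application of (F2) finishes the proof. ∎

A *ranked tree* is a spanning tree on the workers whose edges are numbered $1,\dots,n-1$ and routed along simple paths of $G$. The next lemma is a variant of fractional spanning tree packing. Its second case uses moats, as in Goemans and Williamson (1995).

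**Lemma 5 (Packing).** *Let $\varphi\ge0$ be nondecreasing, and let edge $i$ of a ranked tree put load $\varphi(i)$ on each link of its path. Some convex combination of ranked trees has load at most $\kappa\mathcal T[\varphi]c_e$ on every link $e$.*

*Proof.* By the minimax theorem, it suffices to find, for any lengths $\lambda_e\ge0$, a ranked tree with $\sum_e\lambda_e\,\mathrm{load}_e\le\kappa\mathcal T[\varphi]\sum_e\lambda_ec_e$.

Take a minimum spanning tree of the workers in the shortest-path distance. Route its edges along shortest paths and rank them by decreasing length. Deleting the tree edges longer than $u$ leaves $k_u$ groups of workers, at mutual distances greater than $u$. Then
$$\sum_e\lambda_e\,\mathrm{load}_e=\int_0^\infty\sum_{i<k_u}\varphi(i)\,du\le\mathcal T[\varphi]\int_0^\infty c(\mathcal P_u)\,du$$
for any partitions $\mathcal P_u$ with one group in each part. It remains to choose them so that link $e$ crosses $\mathcal P_u$ for a set of $u$ of measure at most $\kappa\lambda_e$.

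Without switches, the groups themselves form $\mathcal P_u$, and $e$ crosses only if $u<\lambda_e$.

With switches, assign to each group the nodes within distance $u/2$ of it. These sets are disjoint. Put all remaining nodes into the first part. Let $r$ be the distance from the set of workers to the nearer end of $e$. If $u/2<r$, both ends of $e$ are remaining nodes. If $u/2\ge r+\lambda_e$, both are assigned to the same group. This leaves a set of measure $2\lambda_e$. ∎

### A.3 Proof of Theorem 1

Merge the parts of a partition, and take independent uniform inputs. Put $h=d\log|\mathbb A|$. Fano's inequality gives $I(S;\Pi_v|X_v)\ge h-o(d)$. Together with (F1), it also gives
$$H(X_v|\Pi)=H(X_v|\Pi,X_{-v})=H(S|\Pi,X_{-v})=o(d).$$
Both subtracted terms in Lemma 4 vanish. The traffic between the parts is thus at least $(2k-2)h-o(d)$.

For the upper bound, apply Lemma 5 with $\varphi\equiv2\log|\mathbb A|$. Split the coordinates among the trees in the resulting proportions. On each tree, sum towards a root and broadcast back. ∎

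## B Details and Proofs for Section 3

### B.1 A Hard Input Distribution

**Proposition 6.** *For all $k\ge2$ and $d\ge1$, there are jointly Gaussian inputs with $S\sim\mathcal N(1)$ and the following property. Every $k$-node protocol with $\operatorname{mmse}(S|X_v,\Pi_v)\le D\le1$ for all $v$ has traffic at least*
$$(k-1)\,d\,\Big(\log\tfrac1D+\tfrac{1-D}2\log k-C\Big).$$

*Proof.* Put $q=k-2$. Take independent
$$X_1,\dots,X_q\sim\mathcal N(k+1),\qquad X_{k-1}\sim\mathcal N(k^2),\qquad S\sim\mathcal N(1),$$
and set $X_k=S-\sum_{v<k}X_v$.

Then $I(X_{\le k-1};S)=0$. Also $I(X_{\le q};S,X_k)\le d/2$, and $I(S;X_v)\le d/2$ for all $v$. By (F3), $I(S;\Pi_v|X_v)\ge\frac d2\log\frac1D-\frac d2$. Lemma 4 now settles $k=2$. Since $\log k\le k-1$, for $k\ge3$ it suffices to prove
$$\frac1q\sum_{v\le q}I(X_v;\Pi)\ge d\Big(\tfrac12\log\tfrac1D+\tfrac{1-D}2\log k-C\Big).\tag{3}$$

*Step 1: many decompositions of one law.* Let $\Sigma$ be $d$ times the covariance matrix of one coordinate of $(X_1,\dots,X_k)$. Let $t_1,\dots,t_q\ge0$ have sum at most $q/k$, and let $t_{k-1}=t_k=0$. For $u\in\mathbb R^k$, we have $u_v^2\le(1+\frac1k)u_k^2+(k+1)(u_v-u_k)^2$. Hence
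$$\sum_vt_vu_v^2\le u_k^2+(k+1)\sum_{v\le q}(u_v-u_k)^2\le u^\top\Sigma u.$$
So $\Sigma-\operatorname{diag}(t)$ is a covariance matrix. We can therefore realize the inputs as $X_v=Y_v+Z_v$, where the $Z_v\sim\mathcal N(t_v)$ are independent of each other and of $Y$.

By (F1), the $Z_v$ are independent given $(Y,\Pi)$. The conditional law of $Z_v$ is its Gaussian law restricted to $A_v(\Pi)-Y_v$, which depends only on $(Y_v,\Pi)$. Moreover, the joint law of $(X,Z_v)$ depends on $t$ only through $t_v$. So we may define
$$\epsilon_v(j):=\frac kj\operatorname{mmse}(Z_v|Y_v,\Pi)\quad\text{for }t_v=j/k.$$

*Step 2: every scale is resolved.* Let $j\le J:=\lceil q/2\rceil$. Set $t_v=j/k$ on a set $K\subseteq[q]$ of size $s=\lfloor q/j\rfloor$, and $t_v=0$ elsewhere. Since $Y_k=X_k$,
$$D\ge\operatorname{mmse}(S|Y,\Pi)=\frac jk\sum_{v\in K}\epsilon_v(j).$$
Average over $K$, and use $js\ge\max\{k/6,\,k-2j\}$. The mean $\bar\epsilon(j)$ of $\epsilon_v(j)$ over $v\le q$ then satisfies
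$$\bar\epsilon(j)\le\frac{Dk}{js}\le D\Big(1+\frac{12j}k\Big).\tag{4}$$

*Step 3: the scales add up.* Fix $v\le q$ and perturb only this node, with $t_v=J/k\le\frac12$. Write $Z_v=\xi_1+\dots+\xi_J$ with independent $\xi_j\sim\mathcal N(1/k)$. Let $F_j=(Y_v,\xi_{j+1},\dots,\xi_J)$.

The variables $\xi_1,\dots,\xi_j$ are independent of $(F_j,X_{-v})$. By (F1), their law given $(F_j,\Pi)$ is their Gaussian law restricted by the condition $X_v\in A_v(\Pi)$. This law is exchangeable, and their sum has mmse $\epsilon_v(j)j/k$. The conditional mean of $\xi_j$ is $1/j$ times that of the sum, so
$$\operatorname{mmse}(\xi_j|F_j,\Pi)=\frac1k\Big(1-\frac{1-\epsilon_v(j)}j\Big).$$
The chain rule and (F3) give
$$I(X_v,\xi;\Pi)\ge\sum_{j\le J}I(\xi_j;\Pi|F_j)\ge\frac d2\log\frac1{\epsilon_v(1)}+\frac{d\log e}2\sum_{j=2}^J\frac{1-\epsilon_v(j)}j.\tag{5}$$

We now remove $\xi$ from the left side. The density of $X$ shows that $w:=\operatorname{mmse}(X_v|X_{-v})=\frac{k+1}{k+2}\ge\frac45$. Hence
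$$I(X_v,\xi;\Pi)-I(X_v;\Pi)\le I(\xi;X)=\frac d2\log\frac w{w-t_v}\le d.$$
Finally, average (5) over $v$. Jensen's inequality, (4) and $\sum_{j=2}^J1/j\ge\ln(k/4)$ give (3). ∎

### B.2 Proof of the Lower Bound in Theorem 2

Merge the parts of a partition and use the inputs of Proposition 6. Project $\hat S_v/(1+\omega)$ onto the ball of radius $2$.

If $\|S\|^2\in[\frac14,4]$, then (2) bounds the mean squared error of this estimate by $\frac\omega{1+\omega}\|S\|^2$. The complementary event has probability $o(1)$. On it the squared error is at most $(2+\|S\|)^2$, so it contributes $o(1)$.

Proposition 6 therefore applies with $D=\frac\omega{1+\omega}+o(1)$. For large $d$, the traffic between the parts is at least $(k-1)d(\psi(k)-C)$. ∎

### B.3 Aggregation on One Tree

*Random rounding* to $\Delta\mathbb Z^d$ rounds each coordinate independently to one of its two neighbouring grid points, without bias. Its variance is at most $\Delta^2/4$ per coordinate. We also use the volume bound
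$$\big|\{z\in\mathbb Z^d:\|z\|\le\rho\sqrt d\}\big|\le(C\rho)^d\qquad(\rho\ge1).\tag{6}$$

**Lemma 7.** *Fix a ranked tree, $\eta,\delta\in(0,1]$ and $R'>0$. There is a protocol that, whenever $\|S\|\le R'$, gives all workers a common unbiased estimate of $S$ with variance at most $\eta\|S\|^2+o(1)$, uniformly in the inputs. Edge $i$ carries at most $d\big(\log\frac1{\eta\delta}+\frac{1+\delta}2\log i+C\big)+o(d)$ bits.*

*Proof.* Root the tree at any worker.

*Scalars.* Suppose the workers hold reals whose sum is known to be at most $\operatorname{poly}(d)$ in absolute value. They randomly round to $(nd^2)^{-1}\mathbb Z$, add along the tree modulo a large enough integer, and broadcast. This gives an unbiased estimate with error at most $d^{-2}$, using $O(\log d)$ bits per edge.

*Scale.* Estimate $\langle g,S\rangle$ in this way for $m=\lceil\log^2d\rceil$ shared random sign vectors $g$. The root mean square of the exact values lies in $[\frac34,\frac54]\|S\|$, except with probability $2e^{-cm}$ (Achlioptas, 2003). The workers thus obtain a common $s\in(0,R']$ that satisfies $\|S\|\le s\le2\|S\|+3/d$ outside this event.

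*Lattices.* Put $\Delta_0=\frac s2\sqrt{\eta\delta/d}$ and $\Delta_i=2^{-a_i}\Delta_0$, where $a_i=\lceil\frac{1+\delta}2\log i\rceil$. Then $\sum_{i\ge0}\Delta_i^2\le3\Delta_0^2/\delta$.

Let $M$ be the number of integer vectors of norm at most $4s/\Delta_0$. It does not depend on $s$, and (6) gives $M\le(C/(\eta\delta))^{d/2}$. Choose a prime $p\in(M,2M]$.

Every nonzero vector $z$ counted by $M$ is nonzero modulo $p$. For uniform $a\in\mathbb Z_p^d$, it satisfies $\langle a,z\rangle\equiv0$ with probability $1/p$. By the union bound, there is an $a$ for which
$$\Lambda=\{\Delta_0z:z\in\mathbb Z^d,\ \langle a,z\rangle\equiv0\bmod p\}$$
has no nonzero vector of norm at most $4s$.

*Aggregation.* A worker whose parent edge has rank $i$ adds its input to arbitrary representatives of its children's messages. It randomly rounds the result to $\Delta_i\mathbb Z^d$ and sends the class modulo $\Lambda$, using $\lceil\log p\rceil+a_id$ bits. The root does the same with $\Delta_0$ and broadcasts its class, using $\lceil\log p\rceil$ bits per edge. These counts give the claimed load.

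Since $\Lambda\subseteq\Delta_i\mathbb Z^d$ for every $i$, the rounding errors $N_v$ are the same as if actual partial sums had been sent. Everyone therefore learns the class of $S+N$, where $N=\sum_vN_v$. Given $s$, the coordinates of $N$ are independent, centred and bounded by $n\Delta_0$, and $\mathrm E\|N\|^2\le\eta s^2/4$. By Hoeffding's inequality, $\|N\|\le s$ except with probability $e^{-cd/n^4}$.

Let $\tilde S$ be the unique member of the class with norm at most $2s$, or $0$ if there is none. Then $\tilde S=S+N$ except with probability $o(d^{-2})$.

*Removing the bias.* Draw a shared uniform $j\in[d]$. Worker $v$ knows $x_v+N_v$, so the scalar routine gives an unbiased estimate $y$ of $(S+N)_j$. Output
$$\hat S=\tilde S+d\,(y-\tilde S_j)\,e_j.$$
Its mean is $\mathrm E(S+N)=S$. If $\tilde S=S+N$, then $\|\hat S-S-N\|\le1/d$. In all cases $\|\hat S-S\|=O(d)$, with a constant depending on $n$ and $R'$. The variance is thus at most $\mathrm E\|N\|^2+o(1)\le\eta\|S\|^2+o(1)$. ∎

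### B.4 Proof of the Upper Bound in Theorem 2

Set $\eta=\delta\omega/2$ and $\theta=\frac{1+\delta\omega}{1+\omega}\in[\frac12,1]$. All workers keep the same random $\lceil\theta d\rceil$ coordinates, multiply them by $d/\lceil\theta d\rceil$, and run Lemma 7 on them with $R'=2\sqrt R$.

The result is unbiased, with second moment at most $\frac{1+\eta}\theta\|S\|^2+o(1)$. Its variance is thus at most $\omega'\|S\|^2+o(1)$ for some fixed $\omega'<\omega$. Since $\theta\le\frac{1+\delta}{1+\omega}$, the load on edge $i$ per original coordinate is, for large $d$, at most
$$\varphi(i)=\psi(i)+2\delta\log i+2\log\tfrac1\delta+C.$$

Split the coordinates into blocks according to Lemma 5, and run this protocol on each block with its own tree. The variances of the blocks add. Since $\|S\|^2\ge1/R$, (2) holds for large $d$. ∎

## C Details and Proofs for Section 4

### C.1 Proof of the Upper Bound in Theorem 3

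Fix a root. We first construct a spanning tree whose subtree sizes $s_v$ satisfy
$$\sum_{v\ne\text{root}}\log s_v\le16\,n\Gamma.\tag{7}$$

Let $r$ and $\rho$ range over powers of two. For $r>\operatorname{diam}G$, let $T_r$ consist of the root. Given $T_{2r}$, fix a breadth-first forest rooted at its nodes. While some node $w$ is at distance at least $r$ from the current tree, add its forest path, which has fewer than $2r$ edges. Call the result $T_r$. Then $T_1$ is spanning, and every node reaches $T_\rho$ along it in fewer than $2\rho$ steps.

On each path added at a stage $r\ge\rho$, mark the $r/\rho$ nodes at distances $0,\rho,\dots,r-\rho$ from $w$. They are at distance at least $\rho$ from each other and from the earlier tree. Hence $T_\rho$ has at most $2\rho P(\rho)$ edges.

The nodes with $s_v\ge\rho^2$ form a rooted subtree with at most $n/\rho^2$ leaves. So at most $|E(T_\rho)|+2n/\rho$ non-root nodes have this property. Since $\log s_v\le2\,|\{\rho:\rho^2\le s_v\}|$,
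$$\sum_{v\ne\text{root}}\log s_v\le4\sum_{\rho\le\operatorname{diam}G}\rho P(\rho)+8n\le16\,n\Gamma.$$

To compress a bounded vector $y$ with parameter $\eta\le1$, let $s$ be the least power of two that is at least $\max\{\|y\|,1/d\}$. Randomly round $y$ to $s\sqrt{\eta/d}\,\mathbb Z^d$. This is unbiased, with variance at most $\eta\|y\|^2+o(1)$. By (6), it takes $\frac d2\log\frac1\eta+Cd+o(d)$ bits.

Each non-root node $v$ adds its input to its children's messages and sends the result, compressed with $\eta_v=\omega/(8s_v^3)$. Let $M_v$ be the sum of $\|x_i\|^2$ over its subtree. Below we suppress additive $o(1)$ terms.

We claim by induction that the rounding at $v$ adds variance at most $\omega M_v/(4s_v^2)$. The rounding errors are orthogonal, and subtree sizes strictly increase towards the root. So the nodes below $v$ contribute at most $\frac\omega4M_v\sum_{s\ge1}s^{-2}\le\frac\omega2M_v$. The vector compressed at $v$ therefore has second moment at most $(s_v+1)M_v$, which proves the claim.

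The root compresses its sum with $\eta=\omega/2$ and broadcasts it. The total variance is at most $\frac\omega2\|S\|^2+\frac{3\omega}4\sum_i\|x_i\|^2+o(1)$. The edge above $v$ carries at most $d(\log\frac1\omega+\frac32\log s_v+C)+o(d)$ bits. Now apply (7). ∎

### C.2 Adding Up Distance Scales

From here on the inputs are independent. The *depth* of a node is its distance from the root. For $t\in\mathbb Z$ and $\ell\ge1$, let $V(t,\ell)$ be the set of nodes with depth in $(t-\ell,t+\ell]$. Let $\mathcal Q(t,\ell)$ be the set of its connected components. Write $\Pi_{\partial Q}$ for the bits on links with exactly one end in $Q$.

**Lemma 8.** *For every protocol with independent inputs,*
$$\sum_{\ell=1,2,4,\dots}\ \sum_{t\in\mathbb Z}\ \sum_{Q\in\mathcal Q(t,2\ell)}I\big(X_{Q\cap V(t,\ell)};\Pi_{\partial Q}\big)\le12\sum_eb_e.$$

*Proof.* Call the innermost sum $g(t,\ell)$. Let $O(Q)$ consist of the inputs outside $Q$ and the bits on all links not contained in $Q$. By (F1), replacing $\Pi_{\partial Q}$ with $O(Q)$ does not change $g$.

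Let $E_t$ be the set of links between depths $t$ and $t+1$. Let $\Pi_t[Q]$ be the bits on those links of $E_t$ that lie inside $Q$. Put
$$h(t,\ell)=\sum_{Q\in\mathcal Q(t,\ell)}H\big(\Pi_t[Q]\,\big|\,O(Q)\big).$$

Suppose that disjoint sets $Q_i\subseteq Q$ together contain all links of $E_t$ inside $Q$, and that $W$ is determined by each $O(Q_i)$. The chain rule gives
$$H(\Pi_t[Q]\,|\,W)\ge\sum_iH\big(\Pi_t[Q_i]\,\big|\,O(Q_i)\big).\tag{8}$$
Taking $W=O(Q)$ shows that the sum defining $h$ can only grow when its depth interval is enlarged. Also $0\le h(t,\ell)\le\sum_{e\in E_t}b_e$.

Fix $Q^+\in\mathcal Q(t,4\ell)$ and $t'\in\{t-\ell,t+\ell\}$. Put $a=t'-2\ell$, $a'=t'+2\ell$ and $U=Q^+\cap V(t',\ell)$. Every $Q\in\mathcal Q(t',2\ell)$ inside $Q^+$ has its boundary links in $E_a\cup E_{a'}$, and these links lie inside $Q^+$. By (F2), such components contribute to $g(t',\ell)$ at most
$$I(X_U;O(Q^+))+I\big(X_U;\Pi_a[Q^+]\,\big|\,O(Q^+)\big)+I\big(X_U;\Pi_{a'}[Q^+]\,\big|\,O(Q^+),\Pi_a[Q^+]\big).$$

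The third term is at most
$$H\big(\Pi_{a'}[Q^+]\,\big|\,O(Q^+)\big)-H\big(\Pi_{a'}[Q^+]\,\big|\,O(Q^+),\Pi_a[Q^+],X_U\big).$$
We have $V(a',\ell)\subseteq V(t,4\ell)\subseteq V(a',8\ell)$, and both $U$ and $E_a$ lie outside $V(a',\ell)$. By (8), the third terms therefore sum over $Q^+$ to at most $h(a',8\ell)-h(a',\ell)$. In the same way, the second terms sum to at most $h(a,8\ell)-h(a,\ell)$.

The two choices of $t'$ give disjoint sets $U$ with union $Q^+\cap V(t,2\ell)$. Applying (F2) to the first terms, we obtain
$$g(t-\ell,\ell)+g(t+\ell,\ell)\le g(t,2\ell)+\sum_{a\in\{t\pm\ell,\,t\pm3\ell\}}\big[h(a,8\ell)-h(a,\ell)\big].$$

Sum over $t$ and $\ell$. The left side of the lemma, call it $\Phi$, is finite, because $g(t,\ell)=0$ for $\ell>\operatorname{diam}G$. The differences of $h$ telescope, and we get $2\Phi\le\Phi+4\cdot3\sum_eb_e$. ∎

### C.3 Proof of the Lower Bounds in Theorem 3

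We use independent Gaussian inputs with $S\sim\mathcal N(1)$. Then $\|S\|^2+\sum_v\|X_v\|^2$ concentrates at $2$. Projecting the output as in Appendix B.2 gives $\operatorname{mmse}(S|X_v,\Pi_v)\le3\omega$ for large $d$.

Write $S_Q=\sum_{v\in Q}X_v$. Given disjoint sets $Q_i$ that avoid the root, merge each of them, and merge the remaining nodes. Then (F1) gives
$$\sum_i\operatorname{mmse}(S_{Q_i}|\Pi_{\partial Q_i})\le3\omega.\tag{9}$$

**The bound $\log\frac1\omega-C$.** Take $X_v\sim\mathcal N(1/n)$, with node $n$ as the root. By (F3), each term in the first sum of Lemma 4 is at least $\frac d2\log\frac1\omega-Cd$. By (9), (F3) and Jensen's inequality, the same holds on average for the second sum. The subtracted terms total at most $d\log n$. The bound follows.

**The bound $c\Gamma$.** Averaging a constant number of independent runs reduces $\omega$ below any fixed constant, at a constant factor in traffic. So we may assume that $\omega$ is as small as we like. The previous bound then covers graphs with bounded $\Gamma$, and we may assume that $\Gamma$ exceeds a large constant.

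*Step 1: the inputs.* For $r\le r'\le\operatorname{diam}G$, we have $r'P(r')\le3rP(r)$. This is immediate if $r'<3r$. Otherwise, start from each point of an $r'$-separated set and follow a shortest path towards another for distance at most $r'/3$. Marking every $r$th node gives an $r$-separated set of the required size.

Let $r_a=2^{2^a}$. Below, $a$ ranges over the integers $a\ge a_0$ with $r_a\le\operatorname{diam}G$, where $a_0$ is a large constant. Summing the last inequality over $r'\in[r_a,r_a^2)$ gives
$$n\Gamma\le r_{a_0}n+3\sum_a2^ar_aP(r_a).$$

For each $a$, take a largest $r_a$-separated set. It has at least two points, and at most one of them has depth below $r_a/2$. From each point of depth at least $r_a/2$, take the first $r_a/4$ nodes of a shortest path to the root. Let $U_a$ be the union of these segments. Then:

- $|U_a|\ge r_aP(r_a)/8$;
- all nodes of $U_a$ have depth greater than $r_a/4$;
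- distinct nodes of $U_a$ with equal depth are more than $r_a/2$ apart.

Define the mass $m(v)=\sum_a2^a\mathbf 1[v\in U_a]$, and let $Z=m(V)$. For large $\Gamma$, we have $Z\ge n\Gamma/48\ge n$. Take $X_v\sim\mathcal N(m(v)/Z)$.

*Step 2: most neighbourhoods are small.* Let $Q_\ell(v)$ be the component of $v$ in $V(\operatorname{depth}v,\ell)$. Fix $a$, and write $r=r_a$ and $\ell^*=4r^{1/4}$. Call $v\in U_a$ *light for $a$* if $|Q_{\ell^*}(v)|<r/4$ and $m(Q_{\ell^*}(v))\le r$.

If the first condition fails, then $Q_{\ell^*}(v)$ contains $r/4$ nodes within distance $r/4$ of $v$. For nodes $v$ of equal depth, these sets are disjoint. Every node lies in $2\ell^*$ of the sets $V(t,\ell^*)$. So at most $8\ell^*n/r$ nodes fail the first condition.

The components that satisfy the first condition avoid the root, and are disjoint for nodes $v$ of equal depth. So at most $2\ell^*Z/r$ further nodes fail the second. For large $a_0$,
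$$\sum_a2^a\,|\{v\in U_a\text{ not light for }a\}|\le40Z\sum_a2^ar_a^{-3/4}\le Z/4.$$

*Step 3: most scales are regular.* Let $\mathcal L_a$ be the set of powers of two in $[r_a^{1/8},r_a^{1/4})$. These sets are disjoint, and $|\mathcal L_a|=2^a/8$. Put $K=2^{48}$. Call $(v,\ell)$ *regular* if, for some $a$, the node $v$ is light for $a$, $\ell\in\mathcal L_a$, and
$$m(Q_{8\ell}(v))\le K\,m(Q_\ell(v)).$$

For light $v$ and $\ell\le\ell^*$, the quantity $\log m(Q_\ell(v))$ is nondecreasing in $\ell$ and lies in $[0,2^a]$. Its increments from $\ell$ to $8\ell$ thus sum over $\mathcal L_a$ to at most $3\cdot2^a=24|\mathcal L_a|$. So $(v,\ell)$ is regular for at least $2^a/16$ values $\ell\in\mathcal L_a$.

*Step 4: most local sums survive.* Call a regular pair *lossy* if $Q=Q_{2\ell}(v)$ satisfies
$$Z\operatorname{mmse}(S_Q|\Pi_{\partial Q})>m(Q_\ell(v))/4.$$
Go through the lossy pairs in order of decreasing $\ell$, and greedily select those with disjoint sets $Q_{2\ell}(v)$.

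For any lossy pair $(v',\ell')$, the set $Q_{2\ell'}(v')$ meets a selected $Q_{2\ell}(v)$ with $\ell\ge\ell'$. Hence $v'\in Q_{8\ell}(v)$. By regularity and (9), the nodes that occur in lossy pairs have mass at most $4K\cdot3\omega Z\le Z/4$, provided that $\omega\le1/(48K)$.

Together with Steps 2 and 3, this leaves at least $Z/32$ regular pairs that are not lossy.

*Step 5: each remaining pair costs $\Omega(d)$ bits.* For such a pair, put $U=Q_\ell(v)$, $Q=Q_{2\ell}(v)$ and $W=\mathrm E[S_Q|\Pi_{\partial Q}]$. By Cauchy–Schwarz and regularity,
$$\mathrm E\langle W,S_U\rangle=\frac{m(U)}Z-\mathrm E\langle S_Q-W,S_U\rangle\ge\frac{m(U)}{2Z},\qquad\mathrm E\|W\|^2\le\frac{K\,m(U)}Z.$$
So a multiple of $W$ estimates $S_U$ with relative mean squared error at most $1-\frac1{4K}$. By (F3), $I(X_U;\Pi_{\partial Q})\ge d/(8K)$.

Different pairs correspond to different terms of Lemma 8. Indeed, $\ell$ determines $a$, and light nodes of equal depth have disjoint components. The traffic is therefore at least
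$$\frac1{12}\cdot\frac Z{32}\cdot\frac d{8K}\ge c\,nd\,\Gamma.\qquad∎$$

## D Limitations and Extensions

Our notion of time measures bandwidth and ignores latency, and our protocols follow a fixed schedule. The upper bounds are asymptotic in $d$. The lattice decoder in Lemma 7 is not computationally efficient. The constant in the lower bound $c\Gamma$ is very small, so that bound describes scaling and gives no useful number for a particular cluster.

The lower bounds concern one aggregation, or several independent ones treated as a single longer vector. An optimizer can exploit correlations between successive gradients. The bounds therefore cannot simply be multiplied by an iteration count to bound a whole training run.
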